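\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}

\title{When Is the Union Bound Tight for Discrete-time Martingales with Uniformly Bounded Jumps?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kato found the largest probability $G(x,y,m)$ with which a martingale that starts at $0$ and has jumps bounded by $1$ lies outside $(-y,x)$ at time $m$. For $d$ such martingales on one filtration, the probability that at least one lies outside is at most $dG$. We ask for the largest $d=N$ for which this union bound is attained. Let $x,y,m$ be positive integers of the same parity with $x\leq\min(y,m)$. We show that $N\geq2$ exactly when $m\leq3x-2$ and $2m\leq3x+y-4$, and in this range we determine $N$ up to an absolute constant factor. With $\varphi$ the golden ratio, $N$ has order $1/G$ when $x/m\geq1/\varphi$. Otherwise it has order $\sqrt K\varphi^K$, where $K=(3x-m)/2$. We also show that $NG\to1$ when $m\to\infty$ and $x/m\to1$.
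\end{abstract}

\section{Introduction and preliminary}

The Azuma-Hoeffding inequality~\cite{A67,H63} is often applied to many martingales at once, and the resulting bounds are then added. The loss in the first of these two steps is well understood. The tight one-sided bound is due to Bentkus~\cite{B01} at integer thresholds and to Dzindzalieta~\cite{D13} at real thresholds. Kato~\cite{K19} gave the tight two-sided bound at integer thresholds; a related control problem appears in~\cite{HK88}. Kato also noted that the sum of the tight one-sided bounds for $X$ and $-X$ need not be tight. This suggests a question about the second step. If the dependence between the martingales is arbitrary, how many tight bounds can be added before the sum stops being tight?

We first recall the one-dimensional result. A martingale is called \emph{bounded} if $X_0=0$ and $|X_{t+1}-X_t|\leq1$ almost surely (a.s.) for all $t$. For positive integers $x,y$, let $G(x,y,m)$ be the probability that a simple random walk from $0$ reaches $x$ or $-y$ within $m$ steps. By~\cite[Theorem 1 and Lemma 2]{K19}, this is the maximum of $\mathbb P(X_m\notin(-y,x))$ over bounded martingales.

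We need the conditional form of this bound. For an integer $u\in[-y,x]$, let $f_n(u)$ be the probability that the walk from $u$ reaches $\{x,-y\}$ within $n$ steps. Extend $f_n$ affinely between consecutive integers, and by $1$ outside $[-y,x]$. Then~\cite[Lemma 1]{K19} gives
\begin{equation}
\mathbb P\bigl(X_m\notin(-y,x)\,\big|\,\mathcal F_t\bigr)\leq f_{m-t}(X_t)\quad\mbox{a.s.},\qquad 0\leq t\leq m.
\label{eq:kato}
\end{equation}

For bounded martingales $X^1,\dots,X^d$ with respect to a common filtration, the union bound is
\begin{equation}
\mathbb P\bigl(X^i_m\notin(-y,x)\mbox{ for some }i\leq d\bigr)\leq d\,G(x,y,m).
\label{eq:union}
\end{equation}
When $G>0$, we define $N(x,y,m)$ as the largest $d$ for which some family gives equality. Equality means that the $d$ events are a.s.\ disjoint and that each has probability $G$. It therefore passes to subfamilies, and $N\leq1/G$.

The closest earlier work comes from coding with feedback, or equivalently from the R\'enyi-Ulam game with $m$ questions and $(m-x)/2$ lies (see~\cite{P02}). That game asks for random walks, driven by one coin, whose \emph{terminal} events $\{Z^i_m\geq x\}$ are disjoint. Berlekamp~\cite{B68} proved the volume and translation bounds for it and found the role of the golden ratio. Zigangirov~\cite{Z76} completed the determination of the exponential rate, and Spencer~\cite{S92} solved the game for a fixed number of lies and many questions. Our upper bound adapts Berlekamp's two bounds, and our array $T$ is modelled on his tables of winning states. The last step in section~\ref{sec:asym} uses walks with no lies left in the way Spencer uses his ``pennies''.

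Those results do not determine $N$. Equality in (\ref{eq:union}) turns out to require disjoint \emph{first-passage} events at two barriers, which is a stronger demand. For example, when $y=x$ and $m/x$ tends to a limit in $(2,3)$, the liar game admits exponentially many walks, while $N=1$. To our knowledge, $N$ has not been studied before.

Section~\ref{sec:main} states the results and reduces the main theorem to two lemmas, which are proved in sections~\ref{sec:lem1} and~\ref{sec:lem2}. Section~\ref{sec:asym} derives the asymptotics, and section~\ref{sec:conc} concludes. The computations are collected in the appendices.

\section{Main claim}
\label{sec:main}

Throughout, $x,y,m$ are positive integers with
\begin{equation}
x\leq y,\qquad x\leq m,\qquad x\equiv y\equiv m\pmod 2.
\label{eq:standing}
\end{equation}
The first two conditions only fix the orientation and exclude $G=0$. The parity condition is a real restriction. The one-sided problem is the case $y=3m$. We put
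\[
e:=\frac{m-x}2,\qquad K:=m-3e=x-e,\qquad w:=\frac{x+y}2,\qquad \varphi:=\frac{1+\sqrt5}2 .
\]
Let $b_t(i):=2^{-t}\binom ti$, which is $0$ unless $0\leq i\leq t$. Let $Q(r,n)$ be the probability that a simple random walk from $0$ reaches $[r,\infty)$ within $n$ steps, so that $Q(r,n)=1$ for $r\leq0$. The reflection principle gives
\begin{equation}
Q(r,r+2g)=2\sum_{i=0}^g b_{r+2g+1}(i)\qquad(r\geq1,\ g\geq0).
\label{eq:Q}
\end{equation}

\begin{theo}
\label{th:1}
Assume (\ref{eq:standing}). Then $N(x,y,m)\geq2$ if and only if
\begin{equation}
m\leq3x-2\qquad\mbox{and}\qquad 2m\leq3x+y-4.
\label{eq:cond}
\end{equation}
When (\ref{eq:cond}) holds,
\[
\Bigl\lfloor\frac cP\Bigr\rfloor\leq N(x,y,m)\leq\frac1P,
\qquad P:=\max_{0\leq a\leq e}Q(K+a,K+3a),
\]
where $c>0$ is an absolute constant.
\end{theo}

The proof gives the very small value $c=2^{-86}$, which we have not tried to optimize. The maximum can be located explicitly, with the following result. The symbol $\asymp$ means that the ratio lies between two positive absolute constants.

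\begin{col}
\label{col:1}
Under (\ref{eq:standing}) and (\ref{eq:cond}),
\[
N(x,y,m)\asymp
\begin{cases}
1/G(x,y,m)&\mbox{when }x/m\geq1/\varphi,\\
\sqrt K\,\varphi^K&\mbox{when }x/m\leq1/\varphi.
\end{cases}
\]
\end{col}

In the first case, the union bound thus remains exact until its value is of order one. For two-sided tails, exactness ends abruptly. If $y=x$ is even, then $N\asymp\sqrt x\,\varphi^{x/2}$ at $m=2x-2$, but $N=1$ at $m=2x$.

Far in the tail we also obtain the sharp constant.

\begin{theo}
\label{th:2}
For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that (\ref{eq:standing}) and $e+1\leq\eta m$ imply
\[
\Bigl\lfloor\frac{1-\varepsilon}{G(x,y,m)}\Bigr\rfloor\leq N(x,y,m)\leq\frac1{G(x,y,m)}.
\]
\end{theo}

The proofs use the following terms. A \emph{family of walks} consists of processes $Z^1,\dots,Z^d$ that start at $0$ and are adapted to one filtration, each increment being $\pm1$ with conditional probability $1/2$. A walk \emph{exits} if it reaches $x$ or $-y$ by time $m$. The family is \emph{separated} if a.s.\ at most one walk exits. Note that (\ref{eq:cond}) is equivalent to
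\begin{equation}
K\geq1\qquad\mbox{and}\qquad w\geq2e+2.
\label{eq:cond2}
\end{equation}
Theorem~\ref{th:1} follows from the next two lemmas. The first gives the obstructions and the second gives the construction.

\begin{lem}
\label{lem:1}
Assume (\ref{eq:standing}). Equality in (\ref{eq:union}) can be attained if and only if a separated family of $d$ walks exists. If such a family exists and $d\geq2$, then (\ref{eq:cond2}) holds and $dP\leq1$.
\end{lem}

\begin{lem}
\label{lem:2}
Assume (\ref{eq:standing}) and (\ref{eq:cond2}). A separated family of $d$ walks exists if $d=2$ or $dP\leq2^{-86}$.
\end{lem}

\section{Proof of lemma 1}
\label{sec:lem1}

Given a separated family, stop each walk when it exits. The stopped walks give equality in (\ref{eq:union}).

Conversely, suppose that equality holds. If $x=y=1$, then $G=1$ and $d=1$, and there is nothing to prove. We may therefore assume $x+y\geq4$. Fix one martingale $X$ of the family and let $E:=\{X_m\notin(-y,x)\}$. Let $\sigma\leq m$ be the first time $t$ at which $X_t$ is outside $(-y,x)$ or is at distance more than $m-t$ from $\{x,-y\}$. We show by induction that, a.s.\ on $\{\sigma\geq t\}$, the first $t$ jumps are $\pm1$ and (\ref{eq:kato}) is an equality. For $t=0$ this follows from $\mathbb P(E)=G$.

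On $\{\sigma>t\}$, put $u=X_t$ and $n=m-t$. The distance from $u$ to $\{x,-y\}$ lies in $[1,n]$ and has the parity of $n$. A simple random walk from $u$ can thus reach this set for the first time at step $n$: it oscillates between $u$ and an interior neighbour, and then goes straight to the nearer barrier. Hence
\[
f_{n-1}(u)<f_n(u)=\tfrac12\bigl(f_{n-1}(u-1)+f_{n-1}(u+1)\bigr),
\]
so $f_{n-1}$ lies strictly below its chord on $(u-1,u+1)$. On the other hand,
\[
f_n(u)=\mathbb P(E\,|\,\mathcal F_t)\leq\mathbb E\bigl(f_{n-1}(X_{t+1})\,\big|\,\mathcal F_t\bigr)\leq f_n(u).
\]
Here we used, in order, the induction hypothesis, (\ref{eq:kato}) at time $t+1$, and the chord together with the martingale property. Both inequalities must be equalities. This forces $X_{t+1}=u\pm1$ and completes the induction.

Now continue each martingale after its time $\sigma$ with fresh independent fair signs. This gives a family of walks. Such a walk exits only if $X_\sigma\in\{x,-y\}$, and on that event $\mathbb P(E\,|\,\mathcal F_\sigma)=1$. The exit events are therefore a.s.\ contained in the original disjoint events, and the family is separated.

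Next consider a separated family with $d\geq2$. Given any past event of positive probability, any prescribed next step of one chosen walk has positive probability. We use this fact in two ways.

1) Let $Z^1$ go up $x$ times, so that it exits. At time $x$, the walk $Z^2$ must then be inside the interval, at distance more than $m-x=2e$ from $\{x,-y\}$. This distance is even, at most $2x$, and at most $w$. Hence $2e+2\leq\min(2x,w)$, which is (\ref{eq:cond2}).

2) Fix $0\leq l\leq e$. We claim that the events ``$Z^i$ reaches $x-l$ by time $m-3l$'' are a.s.\ disjoint. Otherwise, look at the earlier of two such hitting times. After relabelling, there is $t\leq m-3l$ such that
\[
Z^1_t=x-l,\qquad Z^2_t\geq x-l-(m-3l-t)
\]
has positive probability. Let $Z^1$ go up for the next $l$ steps, and then let $Z^2$ go up for the remaining $m-t-l$ steps. Then $Z^1_{t+l}=x$ and $Z^2_m\geq Z^2_t-l+(m-t-l)\geq x$, which contradicts separation. Thus $d\,Q(x-l,m-3l)\leq1$. Taking $l=e-a$ gives $dP\leq1$.

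\section{Proof of lemma 2}
\label{sec:lem2}

One fair coin is tossed at each time, and every increment is this toss multiplied by a sign chosen from the past. Any such rule defines a family of walks.

For each walk, up to its exit, let the \emph{level} $L_t$ be the number of steps at which its distance to $\{x,-y\}$ has increased. Since $w$ is an integer, this distance changes by $\pm1$ at each step, so it equals $x-t+2L_t$. A walk exits at time $t\leq m$ when $t=x+2L_t$, which requires $L_t\leq e$. It therefore suffices to arrange that only one walk has level at most $e$ at the time of the first exit. After that time the signs are arbitrary.

A walk is at the midpoint of the interval exactly when its level is
\[
j_t:=(w-x+t)/2 .
\]
Its level then stays unchanged on both faces of the coin. To any other walk we may \emph{assign} a face. Its level is unchanged on that face and increases by $1$ on the other.

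\subsection{Two walks}

As long as both levels are at most $e$, we maintain
\begin{equation}
t-2L^1_t-L^2_t\leq K-1,\qquad t-L^1_t-2L^2_t\leq K-1 .
\label{eq:two}
\end{equation}
This holds at $t=0$. If neither walk is at the midpoint, assign opposite faces. Exactly one level increases, so neither left side increases. If a walk is at the midpoint, then for any choice of signs both left sides at time $t+1$ are at most
\[
t+1-j_t=j_t+1-w+x\leq e+1-(2e+2)+x=K-1 .
\]
If walk $1$ exited while $L^2_t\leq e$, then (\ref{eq:two}) would give $L^2_t\geq x-K+1=e+1$, a contradiction. The same applies to walk $2$, so the pair is separated.

\subsection{A bound on the number of walks at each level}
\label{sec:scheme}

For many walks, we control the counts $F_t(j):=\#\{i:L^i_t\leq j\}$. Section~\ref{sec:asym} uses the same scheme, so we give it two parameters. One is an integer $1\leq k\leq K$. The other is a function $h(t,j)\geq0$ on $\mathbb Z_{\geq0}\times\mathbb Z$ which vanishes for $j<0$ and satisfies
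\begin{equation}
2h(t+1,j)=h(t,j)+h(t,j-1),\qquad h(t,j)\geq4h(t,j-1).
\label{eq:h}
\end{equation}
These relations imply
\begin{equation}
h(t+1,j)\leq h(t,j)\leq2h(t+1,j).
\label{eq:hmono}
\end{equation}
The basic example is $h_0(t,j):=\sum_{u\geq0}4^ub_t(j-u)$.

To a triple of integers $(t,a,j)$ we attach
\begin{align*}
\ell&:=t+1-k-3a,& n&:=k+3j-t=3g-\ell+1,\\
g&:=j-a,& r&:=k+j+2a-t=g-\ell+1 ,
\end{align*}
so that $n=r+2g$. Put $a^+:=a$. Put $a^-:=a+1$ if $\ell\geq0$, and $a^-:=a$ if $\ell<0$. A marker starts at $a_0=0$ and moves from $a_t$ to $a_t^+$ on heads and to $a_t^-$ on tails. It plays the part of the level of the leading walk. Every pair $(t,a)=(t,a_t)$ satisfies
\begin{equation}
a=0\qquad\mbox{or}\qquad\ell\geq-2 .
\label{eq:adm}
\end{equation}

Define an integer array by $T_\ell(g):=0$ for $g<0$, and for $g\geq0$ by
\[
\begin{array}{ll}
T_\ell(g):=6g-2\ell&(\ell\leq-1),\\
T_0(0):=1,\quad T_0(1):=5,\quad T_0(g):=6g&(g\geq2),\\
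T_1(0):=1,\quad T_1(1):=2,\quad T_1(g):=6g-3&(g\geq2),\\
T_\ell(g):=\max\{1,\,6(g-\ell)+5\}&(\ell\geq2).
\end{array}
\]
With $\rho:=0.95$, define for $n\geq1$
\[
H(t,j):=(1+100\rho^n)\,h(t,j),\qquad
W(t,a,j):=\begin{cases}1&(\ell\leq0),\\ 1-Q(r,n)&(\ell\geq1).\end{cases}
\]
Let $B(t,a,j):=H(t,j)W(t,a,j)$ for $n\geq1$, and $B(t,a,j):=0$ for $n\leq0$. The bound that we maintain is
\begin{equation}
F_t(j)\leq M(t,a_t,j)\quad(0\leq j\leq e),\qquad M(t,a,j):=T_\ell(g)+\lfloor B(t,a,j)\rfloor .
\label{eq:inv}
\end{equation}
Informally, $h$ describes a population that is halved at every step. The factor $W$ pushes this population back when the leader approaches a barrier, and $1+100\rho^n$ pays for changes of leader. The array $T$ handles the few foremost walks and absorbs the rounding errors.

We first check that (\ref{eq:inv}) at the time $t$ of the first exit gives separation. Let the exiting walk have level $i\leq e$, so that $t=x+2i\geq k+e+2i$. At $j=i$ we have $n\leq i-e\leq0$, and thus $B=0$. Since $F_t(i)\geq1$, it follows that $a_t\leq i$. At $j=e$ we then have $g\geq0$ and $r\leq2(a_t-i)\leq0$. Hence $0\leq g<\ell$, which gives $T_\ell(g)=1$ and $B=0$. So $F_t(e)\leq1$, as required.

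We next show that (\ref{eq:inv}) can be carried from $t$ to $t+1$ under the following two conditions.
\begin{itemize}
\item[(C1)] $H(t,j)<1$ whenever $0\leq j\leq e$ and $1\leq n\leq72$.
\item[(C2)] If $j_t$ is an integer and $j_t\leq e$, then $B(t+1,a,j_t)\geq d$ for all $a\geq0$.
\end{itemize}
Fix $0\leq j\leq e$, and write $a=a_t$ and $M^\pm:=M(t+1,a^\pm,j)$. By (\ref{eq:adm}) and (C1),
\begin{align}
M(t,a,j-1)+M(t,a,j)&\leq M^++M^-,\label{eq:M1}\\
M(t,a,j-1)&\leq\min(M^+,M^-)\label{eq:M2}
\end{align}
(see Appendix~\ref{app:M}). If $j=j_t$, then (C2) gives $F_{t+1}(j)\leq d\leq M^\pm$. Otherwise, assign heads to
\[
\min\{F_t(j),M^+\}-F_t(j-1)
\]
of the walks of level $j$, and tails to the rest. This number is non-negative by (\ref{eq:M2}), and it does not exceed the number of those walks. On heads, $F_{t+1}(j)=\min\{F_t(j),M^+\}\leq M^+$. On tails,
\[
F_{t+1}(j)=\max\bigl\{F_t(j-1),\;F_t(j-1)+F_t(j)-M^+\bigr\}\leq M^-
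\]
by (\ref{eq:M1}) and (\ref{eq:M2}). The value $F_{t+1}(j)$ depends only on the assignment at level $j$, so the choices at different levels do not interfere. Walks of level above $e$ receive arbitrary signs.

\subsection{Choice of the parameters}

Let $dP\leq2^{-86}$, and take $k=K$ and $h=8d\,h_0$. At $t=0$ we have $\ell\leq0$, $n\geq1$ and $h(0,j)\geq d$ for $j\geq0$, so (\ref{eq:inv}) holds.

For (C1), note that $t+n=K+3j$. Therefore
\[
H(t,j)\leq101\cdot2^{72}\cdot8d\,h_0(K+3j,j)\leq101\cdot2^{72}\cdot144\,dP<1 .
\]
The first inequality uses (\ref{eq:hmono}), and the second uses Appendix~\ref{app:line}.

For (C2), let $j=j_t\leq e$, so that $t=2j-w+x\leq2j$. At the triple $(t+1,a,j)$ with $a\geq0$, both $r$ and $n$ are at least
\[
K+j-t-1=w-e-j-1\geq1 ,
\]
where we used (\ref{eq:cond2}). Also $n\leq r+2j$. A walk that reaches $r$ within $r+2j$ steps reaches $1$ within $2j+1$ steps, so (\ref{eq:Q}) gives
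\[
W(t+1,a,j)\geq1-Q(1,2j+1)=b_{2j+2}(j+1)=b_{2j+1}(j).
\]
By (\ref{eq:hmono}) and Appendix~\ref{app:mid},
\[
B(t+1,a,j)\geq8d\,h_0(2j+1,j)\,b_{2j+1}(j)\geq d .
\]
Thus (\ref{eq:inv}) can be maintained until the first exit, or until time $m$ if there is none. This proves lemma~\ref{lem:2} and theorem~\ref{th:1}.

\section{Asymptotics}
\label{sec:asym}

Here and in the appendices we write $Q_a:=Q(K+a,K+3a)$ and $\pi_a:=b_{K+3a}(a)$, where $K\geq1$. The reflection principle gives $\pi_a\leq Q_a\leq2\sum_{i\leq a}b_{K+3a}(i)$. Each term of this sum is at most half of the next one, so
\begin{equation}
\pi_a\leq Q_a\leq4\pi_a .
\label{eq:pi}
\end{equation}

\subsection{Proof of corollary 1}

By Appendix~\ref{app:diff}, for $a\geq1$ the difference $Q_a-Q_{a-1}$ has the sign of
\[
\frac{K+2a-1}a-4-\frac{a-1}{K+2a}=\frac{K(K-1)-5a^2-a}{a(K+2a)} .
\]
Let $a_*$ be the largest integer $a\geq0$ with $5a^2+a\leq K(K-1)$. Then
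\[
P=Q_{\min(e,a_*)},\qquad \lfloor K/\sqrt5\rfloor-1\leq a_*\leq K/\sqrt5 .
\]
Since $x=K+e$ and $m=K+3e$, the condition $x/m\geq1/\varphi$ is equivalent to $e\leq K/\sqrt5$.

1) When $e\leq K/\sqrt5$, we have $e\leq a_*+1$, so $P$ is $Q_e$ or $Q_{e-1}$. One further upward step shows that $Q_a\geq Q_{a-1}/2$. Moreover $Q_e=Q(x,m)\leq G\leq2Q(x,m)$. Hence $P\asymp G$.

2) When $e\geq K/\sqrt5$, we have $P\asymp\pi_{a_*}$ by (\ref{eq:pi}). Put $p:=\varphi^{-2}/2$, so that $1-p=\varphi/2$. Then
\[
\pi_a=\varphi^{-K}\binom{K+3a}{a}p^a(1-p)^{K+2a}.
\]
The equation $a=(K+3a)p$ has the solution $a=K/\sqrt5$. Thus $a_*$ is within a bounded distance of the mean of the corresponding binomial law, and Stirling's formula gives $P\asymp K^{-1/2}\varphi^{-K}$.

Theorem~\ref{th:1} and $N\geq1$ give $N\asymp1/P$, and the corollary follows.

\subsection{Proof of theorem 2}

Only the lower bound needs a proof. Let $1\leq d\leq(1-\varepsilon)/G$. Choose an integer $\nu\geq73$ so large that
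\begin{equation}
2\nu4^{-\nu}+(1+100\rho^\nu)(1-\varepsilon/2)+4\nu\exp(-\nu/4)\leq1 .
\label{eq:nu}
\end{equation}
We run the scheme of section~\ref{sec:scheme} until time $t_1:=m-2\nu$, with
\[
k:=K-\nu,\qquad h(t,j):=d\bigl(h_0(t,j)+h_0(t,j-s)\bigr),\qquad s:=w-x .
\]
We take $\eta$ small in terms of $\nu$ and $\varepsilon$. Since $m\geq1/\eta$ and $e\leq\eta m$, we may assume that $k\geq2e+2$ and $t_1>2e$. As before, (\ref{eq:inv}) holds at $t=0$.

For (C2), $j=j_t\leq e$ implies $t\leq2e$, so $\ell\leq0$ and $n\geq1$ at time $t+1$. Since $j-s=t-j$,
\[
B(t+1,a,j)\geq h(t+1,j)\geq d\Bigl(\sum_{i\leq j}b_{t+1}(i)+\sum_{i\leq t-j}b_{t+1}(i)\Bigr)=d .
\]

For (C1), the level $j=e$ has $n\geq\nu>72$ at all times $t\leq t_1$. For the other levels, use
\[
\frac{\pi_{a-1}}{\pi_a}\leq\frac{8a}{K+3a}\leq8\eta\quad(1\leq a\leq e),\qquad d\pi_e=d\,b_m(e)\leq dG\leq1 .
\]
We have $h\leq2dh_0$ and $t+n+\nu=K+3j$. For small $\eta$, (\ref{eq:hmono}) and Appendix~\ref{app:line} therefore give
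\begin{equation}
H(t,j)\leq101\cdot4^\nu\cdot36\cdot8\eta<1\qquad(0\leq j<e,\ 1\leq n\leq\nu).
\label{eq:small}
\end{equation}

If some walk exits by time $t_1$, no other walk can exit. Otherwise, consider the triple $(t_1,a_{t_1},e)$. It has $n=\nu$, so $g\geq0$ by (\ref{eq:adm}). If $r\leq0$, then $M=1$ and at most one walk can still exit. Suppose that $r\geq1$. We treat two groups of walks separately during the last $2\nu$ tosses.

1) Let $I$ be the set of walks of level below $e$ at time $t_1$. By (\ref{eq:small}) and the monotonicity of $T_\ell$, the counts of this group alone are at most $T_\ell(j-a_{t_1})$ for $0\leq j\leq e$. We continue the scheme for $I$ with $h=0$. Condition (C1) is then trivial, and (C2) is vacuous because $j_t>e$. So at most one member of $I$ exits.

The group has at most $T_\ell(g)\leq2\nu$ members (Appendix~\ref{app:T}). Each has level at least $a_{t_1}$, and hence distance at least $r+\nu$ from the barriers. Apply the Azuma-Hoeffding inequality to the stopped walks. It shows that some member of $I$ exits on at most a fraction $4\nu\exp(-\nu/4)$ of the $4^\nu$ remaining coin sequences.

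2) By (\ref{eq:inv}) and (\ref{eq:hmono}), the number of walks of level $e$ at time $t_1$ is at most $2\nu+(1+100\rho^\nu)4^\nu h(m,e)$. For small $\eta$,
\[
h(m,e)\leq\frac{d\,(b_m(e)+b_m(e-s))}{1-5\eta}\leq\frac{dG}{1-5\eta}\leq1-\frac\varepsilon2 .
\]
The first inequality uses $b_m(i-1)\leq\frac54\eta\,b_m(i)$ for $i\leq e$. The second holds because $b_m(e)+b_m(e-s)$ is the probability that a simple random walk is at $x$ or $-y$ at time $m$.

By (\ref{eq:nu}), we can give these walks distinct coin sequences on which no member of $I$ exits. Each of them is at distance exactly $2\nu$ from one barrier and farther from the other. Let it step towards the first barrier precisely when the toss agrees with its own sequence. It then exits on that sequence only.

The whole family is separated, and lemma~\ref{lem:1} gives $N\geq d$.

\section{Conclusion}
\label{sec:conc}

For integer thresholds with the parity of $m$, we found exactly when the sum of two or more copies of Kato's bound is attained. We determined the largest number of copies up to an absolute factor, and asymptotically when $m\to\infty$ and $x/m\to1$. The other parities, the sharp constant for a fixed ratio $x/m$, and the tight bound for $d>N$ are not determined here.

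\appendix

\section{Properties of $Q$ and $h_0$}

\subsection{A difference formula}
\label{app:diff}

For $r\geq2$, $g\geq1$ and $n=r+2g$, we show that
\[
Q(r,n)-Q(r-1,n-3)=\tfrac14\bigl(b_{n-2}(g)-4b_{n-2}(g-1)-b_{n-2}(g-2)\bigr).
\]
Let $U$ and $V$ be independent with laws $b_{n-2}$ and $b_3$. By (\ref{eq:Q}), the left side is $2\{\mathbb P(U+V\leq g)-\mathbb P(U\leq g-1)\}$. Conditionally on $U=g$, $g-1$ and $g-2$, the expression in braces equals $1/8$, $-1/2$ and $-1/8$, respectively. For other values of $U$ it is $0$.

\subsection{An upper bound of $h_0$}
\label{app:line}

For $j\geq0$, we show that $h_0(K+3j,j)\leq18\max_{0\leq a\leq j}\pi_a$. By (\ref{eq:pi}), the right side is at most $18P$ when $j\leq e$.

Let $Y$ be the random walk from $0$ with equally likely steps $+1$ and $-2$. Then $b_{K+3j}(j-u)=\mathbb P(Y_{K+3j}=K+3u)$. For $u\geq0$, this event requires a visit to $3u$. Since $\varphi+\varphi^{-2}=2$, the process $\varphi^{Y_t}$ is a martingale, so such a visit has probability at most $\varphi^{-3u}$.

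After the first visit, the walk must gain exactly $K$ in the remaining steps. This is possible only if their number is $K+3a$ with $0\leq a\leq j$, and it then has probability $\pi_a$. Hence $b_{K+3j}(j-u)\leq\varphi^{-3u}\max_{a\leq j}\pi_a$. The claim follows from $\sum_{u\geq0}(4/\varphi^3)^u=\varphi^6<18$.

\subsection{A lower bound of $h_0$}
\label{app:mid}

Put $\beta:=b_{2j+1}(j)$. This is the largest atom of $b_{2j+1}$, and $\sum_{i\leq j}b_{2j+1}(i)=1/2$. Using $4^u\geq u+1$, and then comparing a sum with an integral, we get
\[
h_0(2j+1,j)\geq\sum_{u\geq0}\ \sum_{i\leq j-u}b_{2j+1}(i)\geq\sum_{u\geq0}\max\Bigl\{\frac12-u\beta,\,0\Bigr\}\geq\frac1{8\beta}.
\]

\section{Properties of $M$}
\label{app:M}

We prove (\ref{eq:M1}) and (\ref{eq:M2}) for $0\leq j\leq e$, under (\ref{eq:adm}) and (C1). If $(t,a,j)$ has the parameters $(\ell,g,n,r)$, the neighbouring triples have the following ones:
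\[
\begin{array}{c|cccc}
(t,a,j-1)&\ell&g-1&n-3&r-1\\
(t+1,a,j)&\ell+1&g&n-1&r-1\\
(t+1,a+1,j)&\ell-2&g-1&n-1&r+1
\end{array}
\]

\subsection{The array $T$}
\label{app:T}

The following facts are read off from the definition. The array $T_\ell(g)$ is non-decreasing in $g$ and non-increasing in $\ell$. It satisfies $T_\ell(g-1)\leq T_{\ell+1}(g)$ and $T_\ell(g)\leq\max\{1,6g-2\ell\}$. In particular, $T$ alone satisfies (\ref{eq:M2}), and $T_\ell(g)\leq2n$ when $n\geq1$.

The margin of $T$ in (\ref{eq:M1}) is
\[
\Delta:=\begin{cases}
2T_{\ell+1}(g)-T_\ell(g)-T_\ell(g-1)&(\ell<0),\\
T_{\ell+1}(g)+T_{\ell-2}(g-1)-T_\ell(g)-T_\ell(g-1)&(\ell\geq0).
\end{cases}
\]
It vanishes for $g<0$. For $g\geq0$ and $\ell\leq3$, substitution gives
\[
\begin{array}{c|cccc}
&g=0&g=1&g=2&g\geq3\\ \hline
\ell\leq-2&-2\ell-4&2&2&2\\
\ell=-1&0&0&2&2\\
\ell=0&0&0&2&1\\
\ell=1&0&0&2&1\\
\ell=2&0&0&0&1\\
\ell=3&0&0&1&4
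\end{array}
\]
For $\ell\geq4$, the margin is $0$ when $g\leq\ell-2$, $4$ when $g=\ell-1$, and $6$ when $g\geq\ell$. Thus $\Delta\geq0$ always, and
\begin{equation}
\Delta\geq1\qquad\mbox{when }g\geq\max(\ell,0)\mbox{ and }n\geq6 .
\label{eq:margin}
\end{equation}

\subsection{The function $B$}
\label{app:B}

Assume that $n\geq73$ and $g\geq\max(\ell,0)$. We show that $B$ alone satisfies (\ref{eq:M1}) and (\ref{eq:M2}). Put $\delta:=\rho^{n-1}\leq\rho^{72}<1/40$.

By (\ref{eq:h}), $h(t,j-1)$ is at most one fifth of $h(t,j)+h(t,j-1)=2h(t+1,j)$. Therefore
\begin{align}
H(t,j)+H(t,j-1)&\leq2h(t+1,j)\bigl(1+20(4\rho+\rho^{-2})\delta\bigr)\nonumber\\
&\leq2h(t+1,j)(1+98.2\,\delta)\nonumber\\
&\leq(2-\delta)H(t+1,j).
\label{eq:H1}
\end{align}
The last step uses $(1-\delta/2)(1+100\delta)\geq1+98.25\,\delta$. Also $h(t+1,j)\geq\frac52h(t,j-1)$, so
\begin{equation}
H(t+1,j)\geq\tfrac52\rho^2H(t,j-1)\geq2H(t,j-1).
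\label{eq:H2}
\end{equation}

Write $W:=W(t,a,j)$, $W':=W(t,a,j-1)$ and $W^\pm:=W(t+1,a^\pm,j)$. We claim that
\begin{equation}
W'\leq W,\qquad W^++W^-\geq(2-\delta)W,\qquad W^\pm\geq W'/2 .
\label{eq:W}
\end{equation}

1) When $\ell<0$, all four values are $1$.

2) When $\ell=0$, we have $W=W'=W^-=1$ and $n-1=3g$. The Azuma-Hoeffding inequality for the stopped walk, and $\exp(-1/18)<\rho$, give
\[
W^+=1-Q(g,3g)\geq1-\exp\bigl(-(n-1)/18\bigr)\geq1-\delta .
\]

3) When $\ell\geq1$, we have $r\geq1$ and
\[
W^+=1-Q(r-1,n-1),\qquad W^-\geq1-Q(r+1,n-1)\geq W^+ .
\]
Conditioning on the first step gives $W^++W^-\geq2W$. A walk that stays below $r-1$ for $n-3$ steps and then steps down stays below $r-1$ for $n-1$ steps. Hence $W^+\geq W'/2$. If $r=1$, then $W'=0\leq W$. If $r\geq2$, then $n\leq3g$ gives
\[
\frac{b_{n-2}(g)}{b_{n-2}(g-1)}=\frac{n-1-g}g\leq2,
\]
and Appendix~\ref{app:diff} gives $W'\leq W$. This proves (\ref{eq:W}).

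Put $B^\pm:=B(t+1,a^\pm,j)$. Relations (\ref{eq:H1}), (\ref{eq:H2}) and (\ref{eq:W}) yield
\[
B(t,a,j)+B(t,a,j-1)\leq(2-\delta)\,W\,H(t+1,j)\leq B^++B^-,
\]
and $B(t,a,j-1)\leq\frac12H(t+1,j)\,W'\leq B^\pm$.

\subsection{Rounding}

If $n\leq72$, then $\lfloor B(t,a,j)\rfloor=\lfloor B(t,a,j-1)\rfloor=0$ by (C1). The same holds if $\ell\geq1$ and $r\leq0$, by the definition of $W$. In these cases (\ref{eq:M1}) and (\ref{eq:M2}) follow from Appendix~\ref{app:T} alone.

In the remaining case, $n\geq73$ and $g\geq\max(\ell,0)$. Indeed, $g\geq0$ follows from (\ref{eq:adm}), and for $\ell\geq1$ the inequality $g\geq\ell$ is the same as $r\geq1$. So Appendix~\ref{app:B} applies. Taking integer parts preserves (\ref{eq:M2}). In (\ref{eq:M1}) it costs at most one unit:
\[
\lfloor B(t,a,j)\rfloor+\lfloor B(t,a,j-1)\rfloor\leq\lfloor B^+\rfloor+\lfloor B^-\rfloor+1 .
\]
This unit is supplied by (\ref{eq:margin}).

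\begin{thebibliography}{99}
\bibitem{A67} K. Azuma, Weighted sums of certain dependent random variables, \emph{T\^ohoku Math. J.} 19 (1967), 357--367.
\bibitem{B01} V. Bentkus, An inequality for large deviation probabilities of sums of bounded i.i.d.\ random variables, \emph{Lithuanian Math. J.} 41 (2001), 112--119.
\bibitem{B68} E. R. Berlekamp, Block coding for the binary symmetric channel with noiseless, delayless feedback, in \emph{Error-Correcting Codes} (H. B. Mann, ed.), Wiley, 1968, 61--88.
\bibitem{D13} D. Dzindzalieta, Random walks maximizing the probability to visit an interval, arXiv:1305.6735 (2013).
\bibitem{HK88} D. Heath and R. P. Kertz, Leaving an interval in limited playing time, \emph{Adv. Appl. Probab.} 20 (1988).
\bibitem{H63} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{K19} G. Kato, A tight bound of tail probabilities for a discrete-time martingale with uniformly bounded jumps, arXiv:1905.06003 (2019).
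\bibitem{P02} A. Pelc, Searching games with errors---fifty years of coping with liars, \emph{Theoret. Comput. Sci.} 270 (2002), 71--109.
\bibitem{S92} J. Spencer, Ulam's searching game with a fixed number of lies, \emph{Theoret. Comput. Sci.} 95 (1992), 307--321.
\bibitem{Z76} K. Sh. Zigangirov, On the number of correctable errors for transmission over a binary symmetrical channel with feedback, \emph{Problems Inform. Transmission} 12 (1976), 85--97.
\end{thebibliography}

\end{document}
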